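# Regulation to Solutions of Semidefinite Programs without Time-Scale Separation: An Exact Condition and Applications to AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which devices can be steered to the solution of a convex program by dual ascent without time-scale separation. The controller uses a constant stepsize and sampled outputs, and it has no model of the device dynamics. A stable linear device is called separation-free if, in every program that it shares with first-order devices, all small stepsizes yield global convergence for every sampling period. It is shown that this holds if and only if the impulse response is a convex scalar function times the identity. Such devices can be combined arbitrarily. For heterogeneous first-order devices, the admissible stepsizes include the whole range $(0,2/L)$ of the algorithm without dynamics. Furthermore, the convergence time is bounded by the sum of a computation time and a settling time, rather than by their product. Every other stable linear device can be made to oscillate, at arbitrarily small stepsizes, by one first-order neighbor. The results are applied to inverters that pursue solutions of the semidefinite relaxation of AC optimal power flow.

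## I. Introduction

This paper examines how fast an optimization algorithm may be run when its iterates are the references of physical devices, and their measured outputs drive its next step. The customary answer is that the algorithm must be slower than the devices. The time to reach an optimum is then the number of iterations multiplied by a settling time.

Dall'Anese, Dhople, and Giannakis [1] proposed to compress these time scales by running dual ascent for a semidefinite program (SDP) at an arbitrary sampling rate. Their theorem requires vanishing stepsizes, which erode the response to later load changes. It also postulates a bound on the closed-loop tracking error [1, Assumption 4]. Their simulations show that faster sampling accelerates convergence, but no such result is proved.

Later constant-gain analyses require a slow controller [2]–[4], or use a dynamic model for certification [5] or estimation [6]. Closest in aim are [7], [8], which establish convergence of gradient controllers for every gain. They rely on sufficient conditions of small-gain type, which can be enforced by regularizing the cost, and they do not treat output constraints. Compression of time scales is still listed as a research direction in [9].

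Three results are established here for the architecture of [1]. None of them restricts the strength of the coupling among the devices.

1. Devices with convex impulse responses converge with a constant stepsize that is independent of the sampling period. Delays and nonlinear parasitic dynamics are accommodated by an explicit reduction of the stepsize (Theorem 1).
2. For first-order devices, each halving of the error takes the iterations given by the usual bound without dynamics, plus about ten device time constants (Theorem 2).
3. Convexity of the impulse response is necessary (Theorem 3). Strict positive realness and a monotone step response together do not suffice.

Several earlier ideas are used. The nominal algorithm is Tseng's alternating minimization [10]. For identical first-order devices and no matrix variable, the loop is the heavy-ball method, and the stepsize bound is known [11]. The storage function below extends that of best-response dynamics, whose passivity in differentiated variables is known as $\delta$-passivity [12]–[14]; see [15] for its use with multiplier dynamics. Convex kernels appear in the stability theory of Volterra equations [16], and the positivity argument is of Zames–Falb type [17]. A converse for $\delta$-passivity, based on linearization and general passive environments, is given in [18]. Cycles are built by convex interpolation in [19], [20]. The environment in Theorem 3 is much more restricted: it is a single first-order device.

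## II. Problem Formulation

*Notation.* For a sequence, $\Delta z_k:=z_k-z_{k-1}$. For $A\succ0$, $\|z\|_A^2:=z^{\mathsf T}Az$. Unmarked norms are Euclidean or spectral. Vectors without a device index are stacked over the devices.

Consider $N$ devices
$$\dot x_i=\mathsf f_i(x_i,u_i),\qquad y_i=\mathsf r_i(x_i),$$
with references $u_i$ and outputs $y_i$ in $\mathbb R^{n_i}$. A device is called *linear* if it is a finite-dimensional, exponentially stable, linear time-invariant system whose impulse response satisfies $\int_0^\infty G(t)\,dt=I$.

**Definition 1.** A linear device has a *convex response* if $G(t)=g(t)I$ with $g$ convex on $[0,\infty)$. It is a *lag* if $g(t)=e^{-t/\tau}/\tau$. It is a *lag mixture* if $g$ is a finite convex combination of such functions. □

The desired operating point solves
$$\text{(P)}\qquad \min_{V\in\mathcal V,\ u_i\in\mathcal Y_i}\ H(V)+\sum_{i=1}^N f_i(u_i)\quad\text{subject to}\quad \mathcal M(V)+Cu+d=0,$$
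where $\mathcal M$ is linear and $C=[C_1,\dots,C_N]$. The following assumptions are in force throughout.

**Assumption 1.** The set $\mathcal V$ of positive semidefinite matrices and the sets $\mathcal Y_i$ are convex and compact. The functions $H$ and $f_i-\frac12\|\cdot\|_{A_i}^2$ are convex and continuous, for some $A_i\succ0$. □

**Assumption 2.** Problem (P) remains feasible under all sufficiently small changes of $d$. □

In particular, $H$ may be linear. Let $A:=\mathrm{bdiag}(\{A_i\})$ and $L:=\|CA^{-1}C^{\mathsf T}\|$, so that $\|Cz\|^2\le L\|z\|_A^2$.

The dual function is $q(\lambda)=-\phi_0(\lambda)-\sum_i\phi_i(-C_i^{\mathsf T}\lambda)$, where
$$\phi_0(\lambda):=\max_{V\in\mathcal V}\{-\lambda^{\mathsf T}(\mathcal M(V)+d)-H(V)\},\qquad \phi_i(p):=\max_{u\in\mathcal Y_i}\{p^{\mathsf T}u-f_i(u)\}.$$
There is no duality gap, and Assumption 2 makes $-q$ grow at least linearly. Hence the set $\Lambda^\star$ of optimal multipliers is nonempty and compact.

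Let $u^\star$ be the unique optimal reference, and let $u(\lambda)$ be the $u$-part of a minimizer of the Lagrangian. With $Q(\lambda):=\max q-q(\lambda)$, strong convexity and linear growth give
$$\tfrac12\|u(\lambda)-u^\star\|_A^2\le Q(\lambda),\qquad \operatorname{dist}(\lambda,\Lambda^\star)\le c_0\,(1+Q(\lambda)) \tag{1}$$
for a constant $c_0$.

## III. Feedback Controller Synthesis and Analysis

### A. Dual Ascent with Measured Outputs

Fix a stepsize $\alpha>0$ and a sampling period $h>0$. At time $kh$, $k\ge0$, the controller measures $y_k:=y(kh)$ and computes
$$
\begin{aligned}
V_{k+1}&\in\arg\min_{V\in\mathcal V}\ H(V)+\lambda_k^{\mathsf T}\mathcal M(V)+\tfrac\alpha2\|\mathcal M(V)+Cy_k+d\|^2,\\
\lambda_{k+1}&=\lambda_k+\alpha\,(\mathcal M(V_{k+1})+Cy_k+d),\\
u_{i,k+1}&=\arg\min_{u\in\mathcal Y_i}\ f_i(u)+\lambda_{k+1}^{\mathsf T}C_iu .
\end{aligned}\tag{2}
$$
The reference $u_{k+1}$ is held on $(kh,(k+1)h]$. The optimality condition for $V_k$ gives, for $k\ge1$,
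$$\Delta\lambda_k/\alpha=Cy_{k-1}-s_k,\qquad s_k:=-\mathcal M(V_k)-d\in\partial\phi_0(\lambda_k). \tag{3}$$
If $H$ is strongly convex, $V$ may instead be treated as an additional, instantaneous device. Then (2) is exactly the iteration of [1] with a constant stepsize.

**Definition 2.** A linear device is *separation-free* if the following holds whenever it is the first device of an instance of (P) and the other devices are lags. There is $\bar\alpha>0$ such that (2) yields $y(t)\to u^\star$ for all $\alpha\in(0,\bar\alpha)$, all $h>0$, and all initial conditions. □

The effective gain $\alpha/h$ is unbounded in this definition.

### B. Convergence with Devices in the Loop

Decompose the sampled outputs as
$$y_k=\bar y_k+e_k,\qquad \bar y_{i,k}=\sum_{j\ge0}g_{i,j}\,u_{i,k-j},\qquad \sum_{j\ge0}g_{i,j}=1,$$
where the past references $u_{i,k}\in\mathcal Y_i$, $k\le0$, are arbitrary. Dropping the device index, set $w_j:=g_{j-1}-g_j$ for $j\ge1$, and $\hat g(z):=\sum_jg_jz^j$. For a sequence $z$, write $\|z\|_{[n]}^2:=\sum_{k=1}^n\|z_k\|_A^2$.

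**Assumption 3.** There are $\beta\in(0,1]$ and $\theta>0$ such that every kernel satisfies
$$w_j\ge0,\qquad w_{j+1}\le(1-\beta)w_j,\qquad \operatorname{Re}\hat g(z)\ge\theta|\hat g(z)|^2\quad\text{for }|z|=1 .$$
Moreover, there are $m,m_0\ge0$ with $\|e\|_{[n]}\le m\|\Delta\bar y\|_{[n]}+m_0$ for all $n$. □

Let $\sigma$ be the largest value over the devices of $\sum_{j:\,w_j>0}w_j^2/(w_j-w_{j+1})$. Notice that $\sigma\le1/\beta$. An instantaneous device has $g_0=\beta=\theta=\sigma=1$.

Three lemmas precede the convergence theorem. Lemma 1 verifies Assumption 3 from open-loop data. Lemmas 2 and 3 provide energy balances for the devices and the controller.

**Lemma 1.** Let $g_j=\int_{jh}^{(j+1)h}g(t)\,dt$.

*i)* Devices with a convex response satisfy Assumption 3 for every $h$ and every initial state, with $m=0$ and with $\theta$ independent of $h$.

*ii)* For lag mixtures with time constants at most $\tau$, one can take $\theta=1$ and $\beta=1-e^{-h/\tau}$, and $\sigma\le1$.

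*Proof.* *i)* The sequence $e_k$ is a free response and decays geometrically, so $m=0$. Since $g$ is convex and decays, $g\ge0$ and $\dot g\le0$. With $\psi_j(t):=g((j-1)h+t)$,
$$w_j=-\int_{[0,h]^2}\dot\psi_j(t_1+t_2)\ \ge0,\qquad w_j-w_{j+1}=\int_{[0,h]^3}|\ddot\psi_j(t_1+t_2+t_3)| .$$
The shifts of $g$ span a finite-dimensional space of decaying analytic functions. On this space, the first integral is a linear functional and the second is a norm. Hence $\beta w_j\le w_j-w_{j+1}$ for some $\beta\in(0,1]$.

The Fourier transform $\hat g_c$ of $g$ satisfies
$$\operatorname{Re}\hat g_c(\omega)=\omega^{-2}\int_0^\infty\ddot g(t)(1-\cos\omega t)\,dt>0\qquad(\omega\neq0).$$
Also $\hat g_c(0)=1$. As $|\omega|\to\infty$, one has $\omega^2\operatorname{Re}\hat g_c\to-\dot g(0)>0$ and $|\hat g_c|=O(1/|\omega|)$. Thus $\operatorname{Re}\hat g_c\ge\theta_c|\hat g_c|^2$ for some $\theta_c>0$.

Let $\gamma_j$ be the kernel that maps held inputs to the averages of the output over the sampling intervals. Apply $\int uy\ge\theta_c\int y^2$ to held inputs of finite support, and use Jensen's inequality on each interval. This gives $\operatorname{Re}\hat\gamma\ge\theta_c|\hat\gamma|^2$.

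The response to a unit pulse on $[0,h]$ is nonincreasing after time $h$. Its average over $[jh,(j+1)h]$ is $\gamma_j$, and its value at the right endpoint is $g_j$. Hence $\eta_j:=g_j-\gamma_j\le0$ for $j\ge1$, while $\sum_j\eta_j=0$ and $\eta_0\le1$. It follows that $|\hat\eta-\eta_0|\le\eta_0$, so $|\hat\eta|^2\le2\operatorname{Re}\hat\eta$. By Cauchy–Schwarz,
$$|\hat g|^2\le(\theta_c^{-1}+2)\big(\theta_c|\hat\gamma|^2+\tfrac12|\hat\eta|^2\big)\le(\theta_c^{-1}+2)\operatorname{Re}\hat g .$$

*ii)* A lag has $g_j=(1-\rho)\rho^j$ with $\rho\le e^{-h/\tau}$. Therefore $w_{j+1}=\rho w_j$, $\sigma=1$, and $\operatorname{Re}(1/\hat g(z))=(1-\rho\operatorname{Re}z)/(1-\rho)\ge1$. Each of the three claimed properties defines a convex set of kernels, so they pass to mixtures. □

For one device and $k\ge1$, let $p_k:=-C_i^{\mathsf T}\lambda_k$ be its price, and define
$$b_{j,k}:=f(u_{k-j})+\phi(p_k)-p_k^{\mathsf T}u_{k-j}\ \ge\ \tfrac12\|u_{k-j}-u_k\|_A^2 .$$
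This is the loss incurred by an old reference at the current price, and $b_{0,k}=0$. For $k\ge2$, let
$$b_k^+:=f(u_k)+\phi(p_{k-1})-p_{k-1}^{\mathsf T}u_k\ge\tfrac12\|\Delta u_k\|_A^2 .$$
Finally, set
$$T_k:=\sum_{j\ge1}g_jb_{j,k},\quad W_k:=\sum_{j\ge1}w_jb_{j,k},\quad S_k:=\sum_{j\ge1}w_{j+1}b_{j,k},\quad D_k:=W_k-S_k+g_0b_k^+ .$$

**Lemma 2.** Under Assumption 3, for $k\ge2$ and every $p$,
$$\Delta p_k^{\mathsf T}\Delta\bar y_k=\Delta S_k+D_k, \tag{4}$$
$$\Delta p_k^{\mathsf T}\bar y_{k-1}=\Delta\phi(p_k)-\Delta T_k-W_k, \tag{5}$$
$$(p_k-p)^{\mathsf T}\bar y_{k-1}\ge\phi(p_k)-\phi(p)-T_k-W_k. \tag{6}$$
Whenever the terms are defined,
$$\beta T_k\le S_k\le(1-\beta)W_k,\quad \beta W_k\le D_k,\quad \|\bar y_k-u_k\|_A^2\le2T_k,\quad \|\Delta\bar y_k\|_A^2\le2\sigma D_k. \tag{7}$$
Furthermore, uniformly in $n$,
$$\sum_{k=2}^nD_k\ge\theta\|\Delta\bar y\|_{[n]}^2-O(1). \tag{8}$$

*Proof.* For $j\ge1$, the definitions give
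$$\Delta p_k^{\mathsf T}u_{k-j}=\Delta\phi(p_k)-b_{j,k}+b_{j-1,k-1},\qquad \Delta p_k^{\mathsf T}u_k=\Delta\phi(p_k)+b_k^+ .$$
Combine these with
$$\Delta\bar y_k=\sum_{j\ge1}w_j(u_k-u_{k-j}),\qquad \bar y_{k-1}=\sum_{j\ge1}g_{j-1}u_{k-j}.$$
Since $\sum_jw_j=g_0$ and $g_{j-1}=g_j+w_j$, identities (4) and (5) follow. For (6), average the inequalities $(p_k-p)^{\mathsf T}u_{k-j}\ge\phi(p_k)-\phi(p)-b_{j,k}$ with weights $g_{j-1}$.

The first two claims in (7) follow from the decay of $w_j$, which also gives $g_j=\sum_{l>j}w_l\le w_{j+1}/\beta$. The third is Jensen's inequality. The fourth is Cauchy–Schwarz with weights $w_j-w_{j+1}$.

For (8), apply (4) to the same references, with the cost $\frac12\|u\|_A^2$ and the prices $Au_k$. This gives
$$\Delta u_k^{\mathsf T}A\,\Delta\bar y_k=\Delta S_k^\circ+D_k^\circ,$$
where $S_k^\circ$ is bounded and $D_k^\circ\le D_k$. Let $a_k=\Delta u_k$ for $2\le k\le n$, and $a_k=0$ otherwise. Parseval's identity yields
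$$\sum_ka_k^{\mathsf T}A(g*a)_k\ge\theta\sum_k\|(g*a)_k\|_A^2 .$$
For $2\le k\le n$, the difference $\Delta\bar y_k-(g*a)_k=\sum_{j\ge k-1}g_j\Delta u_{k-j}$ decays geometrically. All these sequences are uniformly bounded, so (8) follows. □

From now on, $T_k,W_k,S_k,D_k$ denote sums over the devices. Relations (4)–(8) are preserved by this summation. Define
$$K_k:=\frac{\|\Delta\lambda_{k+1}\|^2}{2\alpha},\qquad Q_k:=Q(\lambda_k),\qquad R_k:=\frac{\operatorname{dist}(\lambda_k,\Lambda^\star)^2}{2\alpha}.$$

**Lemma 3.** Under Assumption 3, for $k\ge2$,
$$\Delta\big(K_k+S_k-\Delta\lambda_{k+1}^{\mathsf T}Ce_k\big)\le-D_k+\tfrac{\alpha L}2\|\Delta\bar y_k-e_{k-1}\|_A^2, \tag{9}$$
$$\Delta(Q_k-T_k)\le W_k-2K_{k-1}+\Delta\lambda_k^{\mathsf T}Ce_{k-1}. \tag{10}$$
If $e\equiv0$, then also
$$\Delta R_k\le T_k+W_k-Q_k. \tag{11}$$

*Proof.* Let $\xi:=\Delta\lambda_{k+1}-\Delta\lambda_k$. By (3), $\xi/\alpha=C\Delta y_k-\Delta s_{k+1}$. Multiply by $\Delta\lambda_{k+1}$ and use the monotonicity of $\partial\phi_0$:
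$$
\begin{aligned}
\Delta K_k+\frac{\|\xi\|^2}{2\alpha}&\le\Delta\lambda_{k+1}^{\mathsf T}C\Delta y_k\\
&=-\Delta p_k^{\mathsf T}\Delta\bar y_k+\Delta\big(\Delta\lambda_{k+1}^{\mathsf T}Ce_k\big)+\xi^{\mathsf T}C(\Delta\bar y_k-e_{k-1}).
\end{aligned}
$$
Identity (4) and Young's inequality give (9).

For (10), multiply (3) by $\Delta\lambda_k$. Then use (5) and $s_k^{\mathsf T}\Delta\lambda_k\ge\Delta\phi_0(\lambda_k)$.

For (11), let $\lambda^\star$ be the projection of $\lambda_{k-1}$ onto $\Lambda^\star$. Then $\Delta R_k\le(\lambda_k-\lambda^\star)^{\mathsf T}\Delta\lambda_k/\alpha$. Substitute (3), and use (6) at $p=-C^{\mathsf T}\lambda^\star$ together with the subgradient inequality for $s_k$. □

**Theorem 1.** Under Assumptions 1–3, suppose that
$$\alpha L(1+m)^2<2\theta .$$
Then, for all initial conditions:

*i)* $\{\lambda_k\}$ is bounded and $\operatorname{dist}(\lambda_k,\Lambda^\star)\to0$;

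*ii)* $u_k\to u^\star$, and every accumulation point of $\{V_k\}$ is optimal;

*iii)* $y_k\to u^\star$, and for linear devices $y(t)\to u^\star$.

In particular, arbitrary lag mixtures converge for every $h>0$ and every $\alpha\in(0,2/L)$.

*Proof.* Sum (9) from $2$ to $n$, and use $K_n-\Delta\lambda_{n+1}^{\mathsf T}Ce_n\ge-\frac{\alpha L}2\|e_n\|_A^2$. The triangle inequality in $\ell_2$ gives
$$\sum_{k=2}^nD_k\le\tfrac{\alpha L}2\big(\|\Delta\bar y\|_{[n]}+\|e\|_{[n]}\big)^2+O(1)\le\tfrac{\alpha L}2\big((1+m)\|\Delta\bar y\|_{[n]}+m_0\big)^2+O(1).$$
Comparison with (8) shows that $\Delta\bar y\in\ell_2$. Consequently $e\in\ell_2$ and $\sum_kD_k<\infty$. By (7), $\sum_kW_k<\infty$, $T_k\to0$, and $\bar y_k-u_k\to0$.

In (10), bound the last term by $K_{k-1}+\frac{\alpha L}2\|e_{k-1}\|_A^2$. Summation shows that $Q_k$ is bounded and $\sum_kK_k<\infty$. By (1), $\lambda_k$ is bounded. Moreover,
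$$r_k:=\mathcal M(V_k)+Cu_k+d=\Delta\lambda_k/\alpha+C\,(u_k-\bar y_k+\Delta\bar y_k-e_{k-1})\to0 .$$

The pair $(V_k,u_k)$ minimizes the Lagrangian at $\lambda_k$, so $r_k$ is a supergradient of $q$ there. Hence $Q_k\le r_k^{\mathsf T}(\lambda^\star-\lambda_k)\to0$ for any $\lambda^\star\in\Lambda^\star$. This proves *i)*, and (1) gives $u_k\to u^\star$. The cost of $(V_k,u_k)$ equals $q(\lambda_k)-\lambda_k^{\mathsf T}r_k$ and tends to the optimal value, which completes *ii)*. Claim *iii)* follows from $y_k-u_k\to0$ and from the stability of linear devices. □

*Remark 1 (sharpness).* Take one scalar lag with $f(u)=u^2/2$, $\mathcal Y=[-1,1]$, $C=1$, $d=0$, and $\mathcal V=\{0\}$, so that $L=1$. Near the optimum, the characteristic polynomial is $z^2-(1+\rho-\alpha(1-\rho))z+\rho$, where $\rho=e^{-h/\tau}$. For $\alpha>2$ and large $h$, it has a root below $-1$. The bound $2/L$ therefore cannot be increased. □

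*Remark 2 (parasitic dynamics).* Constant measurement delays of at most $m$ samples satisfy Assumption 3 with that $m$. Suppose instead that a lag drives a further stage, possibly nonlinear and multivariable, with
$$\|y(t)-\bar y(t)\|_A\le M_0e^{-t/\tau_p}+M\int_0^te^{-(t-s)/\tau_p}\|\dot{\bar y}(s)\|_A\,ds .$$
A lag moves monotonically along a segment during each sampling interval. Young's convolution inequality therefore allows $m=M(1+\tau_p/h)$. The stepsize then depends on the parasitic time scale $\tau_p$, but not on the time constant of the lag. □

### C. Convergence Time

For devices with a convex response, $e\equiv0$ whenever the initial states result from past references in the sets $\mathcal Y_i$. This includes devices at rest at an admissible point. It also includes devices still in transient when $d$ changes. Define
$$E_k:=Q_k-T_k-2K_k+\frac4\beta(K_k+S_k).$$

**Theorem 2.** Under Assumptions 1–3, suppose that $e\equiv0$ and $\alpha L\sigma\le1/2$. Then, for $k\ge1$:

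*i)* $E_k$ is nonincreasing, and
$$Q_k\le E_k,\qquad \|y_k-u^\star\|_A^2\le4E_k,\qquad \alpha\|\mathcal M(V_{k+1})+Cy_k+d\|^2\le E_k .$$

*ii)* For all $n>k$,
$$(n-k)E_n\le R_k+5E_k/\beta. \tag{12}$$

*iii)* There is $c$, depending only on (P), $\alpha$, and $\lambda_0$, such that for $\epsilon\in(0,1]$ one has $E_n\le\epsilon$ whenever
$$n\ge\frac c\epsilon+\frac1\beta\Big(c+11\log_2\frac1{\beta\epsilon}\Big).$$

*iv)* If $Q(\lambda)\ge\frac\mu2\operatorname{dist}(\lambda,\Lambda^\star)^2$ on $\{Q\le E_k\}$, then from sample $k$ onward $E$ at least halves every $\lceil2/(\alpha\mu)+10/\beta\rceil$ samples.

*Proof.* *i)* By (7) and (9),
$$\Delta(K_k+S_k)\le-(1-\alpha L\sigma)D_k\le-\beta W_k/2 .$$
Combining this with (10) gives, for $k\ge2$,
$$\Delta E_k\le-2K_k-W_k. \tag{13}$$
Also, by (7),
$$Q_k+3T_k+2K_k\le E_k\le Q_k+\tfrac4\beta(K_k+W_k). \tag{14}$$
The bounds in *i)* follow from (1), (7), and (14).

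*ii)* By (7), $T_k+W_k\le W_k/\beta$. Hence (11), (14), and (13) yield
$$\Delta R_k\le-E_k+\tfrac5\beta(K_k+W_k)\le-E_k-\tfrac5\beta\Delta E_k .$$
Sum from $k+1$ to $n$, and use the monotonicity of $E$.

*iii)* The outputs lie in the sets $\mathcal Y_i$, so $\|\Delta\lambda_k\|$ is bounded in terms of (P) and $\alpha$. Thus $E_1\le c_1/\beta$, with $c_1\ge1$ depending only on (P), $\alpha$, and $\lambda_0$. If $E_k\le E$, then (1) and (12) show that the level $E/2$ is reached within
$$\frac{c_0^2(1+E)^2}{\alpha E}+\frac{11}\beta$$
samples. Add these counts over the levels $E=2^{-l}c_1/\beta>\epsilon$, $l\ge0$. There are at most $\lceil\log_2(c_1/(\beta\epsilon))\rceil$ levels, and $\sum(1+E)^2/E\le4/\epsilon+4c_1/\beta$.

*iv)* Use $R_l\le E_l/(\alpha\mu)$, $l\ge k$, in (12). □

*Remark 3.* For lag mixtures, $h/\beta\le h+\tau$. With $\alpha=1/(2L)$, the halving time in *iv)* is thus at most
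$$(4L/\mu+11)\,h+10\,\tau .$$
The condition number multiplies only the sampling period. The usual guarantee for a controller that waits for settling is of order $(L/\mu)\tau$.

Without any growth condition, *iii)* with $h=\epsilon\tau$ gives accuracy $\epsilon$ in time $O(\tau\log(2/\epsilon))$. No controller with admissible references improves this order in general. Indeed, a lag with $\mathcal Y=[0,1]$, $y(0)=1$, and $u^\star=0$ always has $y(t)\ge e^{-t/\tau}$. □

### D. Necessity of a Convex Response

By (4), a device with a convex response has $\sum\Delta p_k^{\mathsf T}\Delta y_k\ge0$ over any cycle. Lemma 4 shows that every other linear device violates the continuous-time form of this inequality. Theorem 3 turns the violation into an oscillation.

**Lemma 4.** Suppose that a linear device does not have a convex response. Then there are a compact convex set $\mathcal Y\ni0$ and smooth signals $p,u$ of a common period $\Theta$ with the following properties:

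*i)* $\varepsilon u(t)=\operatorname{proj}_{\mathcal Y}(\varepsilon p(t))$ for all $\varepsilon\in[0,1]$;

*ii)* the periodic response $y$ to $u$ satisfies $\int_0^\Theta\dot p^{\mathsf T}\dot y\,dt<0$.

*Proof.* Suppose that, for all $t>0$, $a_1^{\mathsf T}a_2\le0$ implies $a_1^{\mathsf T}\ddot G(t)a_2\le0$. Then $\ddot G(t)a_2$ is a nonnegative multiple of $a_2$ for every $a_2$, so $\ddot G(t)$ is a nonnegative multiple of $I$. Integrating twice from infinity gives a convex response, a contradiction. Hence there are $t_0>0$ and unit vectors $a_1,a_2$ with
$$a_1^{\mathsf T}a_2\le0<a_1^{\mathsf T}\ddot G(t_0)a_2 .$$

Choose $\delta\in(0,t_0)$ such that the strict inequality persists on $[t_0-\delta,t_0+\delta]$. Let $\chi$ be a nonzero smooth bump with values in $[0,1]$ and support in $[0,\delta]$, extended with period $\Theta>t_0+\delta$. Let $\mathcal Y$ be the segment from $0$ to $a_2$, and set, for $M>0$,
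$$u(t)=\chi(t)a_2,\qquad p(t)=\chi(t)a_2+M\chi(t-t_0)a_1 .$$
The two bumps have disjoint supports, so *i)* holds.

For $t\in[t_0,t_0+\delta]$,
$$a_1^{\mathsf T}\ddot y(t)=\sum_{l\ge0}\int_0^\delta a_1^{\mathsf T}\ddot G(t-s+l\Theta)a_2\,\chi(s)\,ds .$$
This is positive for large $\Theta$, since the terms with $l\ge1$ are exponentially small. Therefore $\int\dot p^{\mathsf T}\dot y=-\int p^{\mathsf T}\ddot y<0$ for large $M$. □

**Theorem 3.** A linear device is separation-free if and only if it has a convex response.

More precisely, suppose that a linear device of dimension $n_1$ does not have a convex response. Then there are one lag of dimension $n_1+2$, one instance of (P) for these two devices, and $\Theta>0$ with the following property. For every sufficiently large integer $\nu$, the loop (2) with $\alpha=h=\Theta/\nu$ has a nonconstant periodic solution.

*Proof.* Sufficiency follows from Lemma 1 and Theorem 1, with $\bar\alpha=2\theta/L$.

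For necessity, take $\mathcal Y_1=\mathcal Y$, $p$, $u$, and $\Theta$ from Lemma 4. Set
$$f_1(u)=\tfrac12\|u\|^2,\qquad C_1=\begin{bmatrix}I_{n_1}\\0\end{bmatrix},\qquad C_2=I_{n_1+2},\qquad \mathcal V=\{0\},\qquad H=0,\qquad d=0 .$$
The second device is a lag with a large time constant $\tau$. Its trajectory is prescribed first. A cost $f_2$ that produces this trajectory is constructed afterwards.

Write $z_k':=\Delta z_k/h$ and $\tilde z_k:=(z_k'+z_{k+1}')/2$. Constants implied by $O(\cdot)$ and $\asymp$ are independent of $\tau$ and $\nu$, both taken large.

*Step 1: the trajectory.* Let $p_k=p(kh)$, and let $y_k$ be the sampled periodic response of the first device to the references $u(kh)$:
$$y_k=\int_0^\infty G(s)\,u(kh-h\lfloor s/h\rfloor)\,ds .$$
The sequences $p_k,y_k$ and their difference quotients up to order three are $O(1)$. Moreover, $y_k'=\dot y(kh)+O(h)$. Hence, as $\nu\to\infty$,
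$$J:=h\sum_{k=1}^\nu\tilde p_k^{\mathsf T}y_k'\ \longrightarrow\ \int_0^\Theta\dot p^{\mathsf T}\dot y\,dt<0 .$$

Let $\vartheta=2\pi/\nu$ and $\zeta_k=(\cos k\vartheta,\sin k\vartheta)$. For a radius $\varrho>0$, define the price, output, and reference of the second device by
$$P_k=(p_k,\varrho\zeta_k),\qquad z_k=-P_{k+1}'-(y_k,0),\qquad v_k=z_k+\tau_hz_k',$$
where $\tau_h:=h/(e^{h/\tau}-1)\asymp\tau$. Then $z_k$ is the sampled periodic response of the lag to $v_k$. Also, $\lambda_k=-P_k$ satisfies the multiplier update in (2) with $\alpha=h$. It remains to make $v_k$ the optimal reference at the price $P_k$.

*Step 2: choice of the radius.* Over one period, $\sum\tilde P_k^{\mathsf T}P_{k+1}''=0$ and $\sum\tilde P_k^{\mathsf T}P_{k+1}'=\sum\|\tilde P_k\|^2$. Summation by parts therefore gives
$$\sum_{k=1}^\nu\tfrac12(P_k+P_{k-1})^{\mathsf T}\Delta v_k=-h\sum_{k=1}^\nu\tilde P_k^{\mathsf T}v_k=\varrho^2\Theta\frac{\sin^2\vartheta}{h^2}+\tau_hJ+h\sum_{k=1}^\nu\tilde p_k^{\mathsf T}(\tilde p_k+y_k).$$
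The last term is $O(1)$, and $J$ is negative and bounded away from zero. Thus $\varrho$ can be chosen so that this expression vanishes, and then $\varrho^2\asymp\tau$.

The first $n_1$ coordinates of $v_k$ and of $v_k'$ are $O(\tau)$. The last two coordinates of $v_k$ equal
$$\kappa\varrho\,\zeta_k-\frac{\sin\vartheta}h\,\varrho\,\zeta_k^\perp,\qquad \kappa:=\frac{(1-\cos\vartheta)(h+2\tau_h)}{h^2}\asymp\tau, \tag{15}$$
where $\zeta_k^\perp$ is $\zeta_k$ rotated by $\pi/2$. Define candidate values of $f_2$ by
$$F_0=\tfrac12\kappa\varrho^2,\qquad \Delta F_k=\tfrac12(P_k+P_{k-1})^{\mathsf T}\Delta v_k .$$
The choice of $\varrho$ makes $F_k$ periodic.

*Step 3: convexity inequalities.* Let $0<|l-k|\le\nu/2$ and $t=h|l-k|$. The quantity $F_l-F_k-P_k^{\mathsf T}(v_l-v_k)$ is the oriented sum, from $k$ to $l$, of the terms
$$\big(\tfrac12(P_j+P_{j-1})-P_k\big)^{\mathsf T}\Delta v_j .$$
The contribution of $\kappa\varrho\zeta_j$ in (15) telescopes to $\frac12\kappa\varrho^2\|\zeta_l-\zeta_k\|^2\asymp\tau^2t^2$. All other contributions are $O(\tau th)$ per term, hence $O(\tau t^2)$ in total. Thus, for large $\tau$,
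$$F_l-F_k-P_k^{\mathsf T}(v_l-v_k)\asymp\tau^2t^2,\qquad \|v_l-v_k\|^2=O(\tau^3t^2).$$
Since $\|\zeta_k\|=1$, the same decomposition gives
$$F_k=\tfrac12\kappa\varrho^2+O(\tau),\qquad P_k^{\mathsf T}v_k=\kappa\varrho^2+O(\tau),\qquad \|v_k\|^2=O(\tau^3).$$

Fix a sufficiently large $\tau$. For triples $X=(v,F,P)$ and $\bar X=(\bar v,\bar F,\bar P)$, let
$$\mathcal I(X,\bar X):=F-\bar F-\bar P^{\mathsf T}(v-\bar v)-\tfrac{\mu_2}2\|v-\bar v\|^2 .$$
By the estimates above, there are $\mu_2,\gamma>0$, independent of $\nu$, such that the triples $X_k=(v_k,F_k,P_k)$ satisfy
$$\mathcal I(X_l,X_k)\ge0,\qquad \mathcal I(X_k,0)\ge\gamma,\qquad \mathcal I(0,X_k)\ge\gamma\qquad\text{for all }k,l. \tag{16}$$

*Step 4: one cost for all $\nu$.* Define the scaling $\varepsilon\circ X:=(\varepsilon v,\varepsilon^2F,\varepsilon P)$. Applied to both arguments, it multiplies $\mathcal I$ by $\varepsilon^2$. Let $\mathcal D$ consist of $0$ and the triples $\varepsilon^\nu\circ X_k$ of the $\nu$-th trajectory, for all large $\nu$.

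The unscaled triples are uniformly bounded. For two triples from trajectories $\nu<\nu'$, taken in either order, (16) therefore gives $\varepsilon^{-2\nu}\mathcal I\ge\gamma-O(\varepsilon)$. Hence, for a small fixed $\varepsilon\in(0,1)$, $\mathcal I\ge0$ on all of $\mathcal D\times\mathcal D$. Set
$$f_2(v):=\sup_{\bar X\in\mathcal D}\Big\{\bar F+\bar P^{\mathsf T}(v-\bar v)+\tfrac{\mu_2}2\|v-\bar v\|^2\Big\},$$
and let $\mathcal Y_2$ be a closed ball about the origin that contains all the points $\bar v$.

The function $f_2$ is finite and $\mu_2$-strongly convex, and $f_2(\bar v)=\bar F$ for every $\bar X\in\mathcal D$. Thus $\bar v$ is the unique maximizer of $\bar P^{\mathsf T}v-f_2(v)$ over $\mathcal Y_2$. Assumptions 1 and 2 hold, and $u^\star=0$.

By Lemma 4 *i)*, the trajectory of Step 1, multiplied by $\varepsilon^\nu$, satisfies all of (2). The last two coordinates of $z_k$ rotate on a circle of positive radius, so the outputs do not converge. Since $\alpha=\Theta/\nu\to0$, the device is not separation-free. □

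## IV. Application to Inverter Control

### A. Dynamic Controller

In the relaxation of AC optimal power flow used in [1], [21], $V$ replaces the outer product of the voltage phasors. The set $\mathcal V$ imposes $V\succeq0$ and the voltage limits, and $\mathcal M(V)$ collects the nodal power injections. The vector $d$ collects the loads, $u_i$ holds the active and reactive setpoints of inverter $i$, and $C=-I$. The substation cost $H$ depends on a single linear functional of $V$. It is convex but not strictly convex, which Assumption 1 permits.

Suppose that each inverter is a lag mixture, and that the relaxation stays feasible under small load changes. Theorem 1 then gives global convergence whenever
$$0<\alpha<2\min_i\lambda_{\min}(A_i). \tag{17}$$
This condition does not involve the feeder, the number of inverters, their time constants, or the sampling period. For the costs $A_i=\operatorname{diag}(1,0.01)$ used in [1], it reads $\alpha<0.02$. For $\alpha\le0.005$, Theorem 2 applies anew after every load change that preserves Assumption 2. If the relaxation has a rank-one solution, the limiting injections are globally optimal for the AC problem.

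### B. Representative Device Models

Consider the second-order family $g(t)\propto e^{-t}-ae^{-2t}$ with $a\le1$. It is separation-free exactly when $a\le1/4$. The value $a=1/3$ gives the transfer function
$$\frac{2(2s+5)}{5(s+1)(s+2)} .$$
This device is strictly positive real, and its step response is increasing and concave. It is nevertheless not separation-free.

An inverter whose active and reactive loops are lags with different time constants is not separation-free either, since $G(t)$ is not a multiple of $I$. If its cost and limits do not couple the two powers, however, it counts as two scalar lags and (17) applies.

## V. Concluding Remarks and Future Work

Among stable linear devices, those with a convex scalar impulse response form the largest class that contains the first-order lags and whose members can be combined under (2) without time-scale separation. For lags and their mixtures, the nominal stepsize range is preserved. Computation and settling times add rather than multiply.

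The characterization concerns controller (2) and dynamically decoupled devices. The programs constructed in Theorem 3 are general convex programs, so a larger class of devices may be admissible for power flow instances. That question, and an exact characterization for nonlinear devices, remain open.
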